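# Template Learning without Gaps: Near-Optimal Multi-task Regret for Every Library of Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Yin and Huang (2021) transfer experience between MDPs through *templates*, which are transition distributions with their state labels removed. Their guarantee requires well-separated templates and a known separation. We determine what templates can save when no separation is assumed. To every library $\mathcal G$ of templates we attach an explicit quantity $\mathcal R(\mathcal G)$, and show that even a learner who knows $\mathcal G$ pays regret $\Omega(\mathcal R(\mathcal G))$ per task. We then give a polynomial-time algorithm that is told neither the templates, their number, nor any gap. Over $T$ tasks of $K$ steps its regret is

$$\tilde O\Big(B\,T\,\mathcal R(\mathcal G)+\sqrt{BD(G+N)TK}\Big).$$

Here $G$ counts templates, $N$ counts state-action pairs per task, $D$ bounds the bias span, and $B$ bounds the number of successors of a pair. The second term is also necessary. For bounded $B$, this gives both the value of every library and the price of not knowing it, up to logarithmic factors.

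## 1 Introduction

Tasks with unrelated state spaces often obey the same local laws. Two mazes may have different layouts while ice is equally slippery in both. Template Learning (TempLe; Sun, Yin and Huang 2021) exploits this by sorting each transition vector and sharing samples among pairs whose sorted vectors agree. It needs no mapping between tasks. Its analysis leaves three questions open.

*(1) How much can templates save?* The existing bound depends on the smallest gap between templates, or between entries of one template. It gives no improvement when that gap is tiny.

*(2) Can the saving be obtained without prior knowledge?* The user must supply a gap, which is a property of the unknown dynamics.

*(3) What does it cost to guard against negative transfer?* Without a known gap, a new pair may resemble a familiar template and still differ from it.

For example, suppose every floor seen so far has slipping probability $0.2$ or $0.4$. A later maze might contain a floor with probability $0.201$. Ruling this out takes on the order of a million samples per location, which forfeits the benefit of transfer. Never checking risks a loss at every step of every later task.

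Our algorithm does not try to recover the true classes or rankings. It pools samples at all resolutions at once and accepts the resulting bias. We show that this bias is paid for by errors that an informed learner must also make. The algorithm learns the size of the bias by drawing its exploration bonus from a heavy-tailed distribution and watching for contradictory estimates of the optimal reward.

**Summary of Contributions.** **(1)** We characterize the minimax regret per task for *every* library, finite or infinite, up to a factor $\tilde O(B)$. **(2)** One efficient algorithm attains it for all libraries simultaneously, with no separation, reachability or minimum task length. **(3)** The additive price of adaptation is $\tilde\Theta(\sqrt{D(G+N)TK})$ for bounded $B$. This is the regret of learning a *single* MDP with $G+N$ pairs over the whole lifetime.

## 2 Related Work

**Multi-task RL under Separation.** Brunskill and Li (2013, 2015) and Nguyen and Mehta (2023) cluster entire MDPs, assuming that distinct models are separated. Sun et al. cluster individual pairs, assuming a template gap and a ranking gap. Brunskill and Li (2015) introduced random probing for new tasks. Their probes visit every pair a number of times set by the known gap, which is unavailable here.

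**Comparison with C-UCRL.** Asadi et al. (2019) study the same permutation equivalence in a single MDP. They bound regret when classes and permutations are known. For unknown classes they give a clustering guarantee and experiments, but no regret bound. Maillard and Talebi (2024) tighten confidence sets for a known class with unknown permutations. Corollary 4 below bounds regret when both are unknown.

**Techniques We Build On.** The single-task minimax regret is $\tilde\Theta(\sqrt{DNK})$ (Jaksch et al. 2010; Boone and Zhang 2024). We borrow inverse-count bonuses and approximate optimism from Lee and Oh (2025), and span truncation from Fruit et al. (2018). Wei and Luo (2021) test optimistic estimates at random scales to detect non-stationarity. Our complexity measure is a sequential relative of the Hellinger modulus of Donoho and Liu (1991). Theorem 5(a) rests on a trade-off of the kind studied by Lattimore (2015).

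## 3 Preliminaries and Notations

**Tasks.** A learner faces an arbitrary fixed sequence of $T$ finite MDPs, each for $K$ steps. State and action sets may vary across tasks, and action sets may depend on the state. Each task has at most $N$ pairs $x=(s,a)$. Rewards $r_x\in[0,1]$ are known, as in Asadi et al. The transition laws $P_x$ are unknown, and each has at most $B\le N$ successors.

Each task has an optimal gain $\rho^*\in[0,1]$ and a bias $h^*$ with values in $[0,D]$, where $D\ge1$, such that

$$\rho^*+h^*(s)=\max_a\{r_{s,a}+P_{s,a}h^*\}.$$

This holds, for instance, if the diameter is at most $D$. The learner knows $N,B,D,K,T$.

**Regret.** $\mathrm{Reg}$ denotes $\sum_t K\rho_t^*$ minus the expected total reward.

**Other Notations.** We write $ph$ and $V_p(h)$ for the mean and variance of $h$ under $p$. The Hellinger distance is $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$. It dominates total variation (TV). Set

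$$L=\lceil\log_2(4DNKT)\rceil,\qquad \Lambda=100BL,\qquad W=\Lambda DK.$$

The symbol $\tilde O$ hides powers of $L$. The letters $c$ and $C$ denote small and large absolute constants.

## 4 Learning with Unknown Templates

### 4.1 Ambiguity: The Complexity of a Library

The *template* of a distribution is its vector of probabilities in decreasing order. A *library* $\mathcal G$ is any set of templates with at most $B$ nonzero entries. Let $\mathcal P$ be the set of distributions on $\mathbb N$ whose templates lie in $\mathcal G$. A task is *over* $\mathcal G$ if all its transition laws lie in $\mathcal P$. Let $G\le|\mathcal G|$ be the least number of Hellinger balls of radius $K^{-1/2}$ that cover $\mathcal G$.

**Definition 1 (Ambiguity).**

$$\mathcal R(\mathcal G)=DN+\sup_{\substack{p\ne q\in\mathcal P\\ A\subseteq\mathbb N,\ 0<d\le D}} d\,|p(A)-q(A)|\,\min\Big\{K,\ \frac{N}{\mathsf H^2(p,q)},\ \frac{DK}{d^2\,p(A)}\Big\}.$$

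If landing in $A$ is worth $d$, confusing $p$ with $q$ costs $d|p(A)-q(A)|$. The three entries of the minimum limit how often this happens: the task ends, the learner tells the laws apart, or the total variance of order $DK$ is used up.

Suppose that any two members of $\mathcal P$ have TV distance either at least $\omega$ or at most $\xi$. Since $\mathrm{TV}\le\mathsf H$,

$$\mathcal R(\mathcal G)\le DN+\max\{DN/\omega,\ DK\xi\}.\tag{1}$$

For the single template $(\frac12+\epsilon,\frac12-\epsilon)$ with $\epsilon\le\frac14$, the definition gives

$$\mathcal R\asymp DN+\min\{DN/\epsilon,\ \sqrt{DNK},\ \sqrt D\,K\epsilon\}.$$

Thus both large and very small gaps are harmless.

### 4.2 Pooled Estimation of Templates

For each *level* $n=1,2,4,\dots$ we keep a list of *pools* that persists across tasks. A pool has a fixed sorted vector, called its anchor, and a growing list of records. When the visit count of a pair $x$ in the current task reaches $n$, we do the following.

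*(1) Ranking.* Rank the states by the empirical law $\hat P_x$, breaking ties arbitrarily. Freeze this ranking until the next level.

*(2) Joining.* Assign $x$ to the first level-$n$ pool whose anchor is within Hellinger distance $4\sqrt{\Lambda/n}$ of the sorted $\hat P_x$. If there is none, open a pool with that vector as its anchor.

*(3) Recording.* For each of the next $n$ transitions from $x$, append $\min\{\text{rank of the next state},\,B+1\}$ to the pool.

Let $n_x$ be the current level of $x$. Let $m_x$ be the current size of its pool, rounded down to a power of two. The model $\tilde P_x$ is the empirical law of the first $m_x$ records, with ranks translated into states by the ranking of $x$. The symbol $B+1$, and any rank that does not exist in the task, is translated into the top-ranked state.

If the pool is empty, set $m_x=1$. If $x$ is unvisited, set $n_x=1$ and $m_x=\infty$. In both cases $\tilde P_x$ is arbitrary.

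### 4.3 Planning with a Budget

A *budget* $u$ is a guess of the regret per task. Budgets lie between $u_-=10^4\Lambda DN$ and $u_+=K/10^4$. If $u_->u_+$, the algorithm acts arbitrarily. Define

$$b_x=\frac{u}{Nn_x}+\frac{2W}{u\,m_x},\qquad \mathcal Th(s)=\max_a\{r_{s,a}+b_{s,a}+\tilde P_{s,a}h\}.$$

Call $\rho$ *feasible* if some $f$ with values in $[0,2D]$ satisfies $\rho+f\le\mathcal Tf$.

The planner tries $\rho=1,1-\frac1K,\dots,0$ in turn. For each, it starts from $h\equiv2D$ and iterates $h\leftarrow\min\{h,\mathcal Th-\rho\}$. It rejects $\rho$ if an entry becomes negative. Otherwise it returns $(\rho,h)$ as soon as

$$\rho+h\le\mathcal Th+1/K.\tag{2}$$

Every unsuccessful iteration lowers some entry by more than $1/K$, so planning takes polynomial time. A feasible $\rho$ is never rejected, because monotonicity of $\mathcal T$ keeps $h\ge f$. The value $\rho=0$ is always feasible.

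### 4.4 GF-TempLe: Gap-Free Template Learning

**Algorithm 1.** Start with no pools and $\Phi=N$. For each task:

1. Set $\hat u=\max\{u_-,\sqrt{W\Phi/T}\}$.
2. Divide the task into *slots*, each taking half of the remaining steps, rounded up.
3. In each slot, of length $\ell$:
   - Draw $j\ge0$ with probability $2^{-j-1}$, and use the budget $u=\min\{2^j\hat u,u_+\}$.
   - Plan at the start, and again whenever a visit count or a pool size reaches a power of two. Play actions attaining $\mathcal Th$, updating the pools as in Section 4.2.
   - Let $\rho_{\min}$ be the smallest $\rho$ returned in the slot. Let $\phi$ be the sum of $1/m_x$ over its steps, evaluated at the pair played. Set
   $$\overline\rho=\rho_{\min}+\frac{50u}{K},\qquad \underline\rho=\rho_{\min}-\frac{100}{\ell}\Big(Lu+\frac{W\phi}{u}\Big).$$
   - Raise an *alarm* if $\underline\rho$ exceeds the $\overline\rho$ of the previous slot of this task. Set $I=\phi+N\cdot\mathbf 1\{\text{alarm}\}$.
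4. Add the values $I$ of all slots to $\Phi$.

## 5 Theoretical Analysis

**Theorem 2 (Regret of GF-TempLe).** *For every library $\mathcal G$ and every sequence of tasks over $\mathcal G$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le CL^5\Big(B\,T\,\mathcal R(\mathcal G)+\sqrt{BD(G+N)TK}\Big).$$

*It also always satisfies $\mathrm{Reg}\le CL^5\,T\sqrt{BDNK}$.*

**Remark.** (1) No similarity between tasks is assumed, since $\mathcal G$ can be the set of templates that occur. (2) The square-root term is at most $BDNT+(1+G/N)K$. So, up to logarithms, not knowing the library costs at most $1+G/N$ wasted tasks, however many tasks there are.

**Proof Sketch.** Two laws in one pool are statistically close, so Definition 1 bounds the harm of mixing them. As a result, every budget above a threshold $u^*=\tilde O(B\mathcal R)$ gives small regret and an interval $[\underline\rho,\overline\rho]$ containing $\rho^*$. A smaller budget may underestimate $\rho^*$ by some $\Delta$, at a cost of up to $K\Delta$. With probability proportional to $\Delta$, the next slot draws a budget large enough to remove the error. That slot either raises an alarm or substantially enlarges the pools. Each increases $\Phi$, whose total growth is bounded.

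**Theorem 3 (Value of Every Library).** *Let $D\ge4$ be an integer, $N\ge CBD^2$ and $K\ge CDN$. Let $\mathcal G$ be any library containing the deterministic template $(1,0,\dots)$. Every learner, even one that knows $\mathcal G$, has $\mathrm{Reg}\ge c\,T\,\mathcal R(\mathcal G)$ on some sequence of tasks over $\mathcal G$.*

Adding the deterministic template to a library changes $\mathcal R$ by at most $DN$, because $\mathrm{TV}\le\mathsf H^2$ when one law is a point mass.

**Corollary 4 (Side Information).** *(a) A learner that knows $\mathcal G$ can achieve $\mathrm{Reg}=\tilde O(BT\mathcal R(\mathcal G))$. (b) A learner that knows only $G$ and a bound $R\ge\mathcal R(\mathcal G)$ can achieve $\mathrm{Reg}=\tilde O(BTR+\sqrt{BDGTK})$.*

Take a single task in which distinct members of $\mathcal P$ are at least $\omega$ apart in TV. Given $G$ and $\omega$, part (b) yields regret $\tilde O(BDN/\omega+\sqrt{BDGK})$ with unknown classes and unknown permutations.

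**Theorem 5 (Price of Adaptation).** *Let $D\ge4$ be an integer, $N\ge6D$, $B\ge2$, $G\ge3$ and $\alpha\ge1$. Suppose a learner guarantees $\mathrm{Reg}\le\alpha T\mathcal R(\mathcal G)+\beta$ over every library with at most $G$ templates.*

*(a) If $K\ge C\alpha^3DNT$, then $\beta\ge c\sqrt{DNTK/\alpha}$.*

*(b) If $G\le T$ and $K\ge C\alpha^2DN^2GT$, then $\beta\ge c\sqrt{DGTK}$.*

**Remark.** The results separate three costs. The term $T\mathcal R$ pays for matching pairs to templates. The term $\sqrt{DGTK}$ pays for estimating the templates. The term $\sqrt{DNTK}$ pays for not knowing how ambiguous they are, and Corollary 4(b) removes it. Some lower bound on $K$ is needed in Theorem 5, since $T\mathcal R$ dominates for short tasks.

**Comparison with O-TempLe.** Sun et al. count suboptimal steps under discounting and include rewards in their templates, so the two bounds are not formally comparable. Their theorem needs a valid gap as input, a finite diameter, and tasks of length about $DN/\omega^2$. Theorem 2 replaces the diameter by a span bound and needs neither of the other conditions.

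**Comparison with a single-task learner.** In total, Algorithm 1 is never worse than the single-task minimax rate by more than a factor $\tilde O(\sqrt B)$. Protecting each individual task is incompatible with substantial transfer. By (8) below, regret $R$ per task on a certain two-template sequence, with $DN\le R\le c\sqrt{DNK}$, forces regret $\Omega(DNK/R)$ on one perturbed task.

## 6 Conclusion and Discussion

For bounded branching, as in grid worlds, the ambiguity $\mathcal R$ determines how useful a library is, and one algorithm attains it without knowing the library. The main limitation is the factor $B$ between our upper and lower bounds, so the optimal rate for dense transitions remains open. The lower bounds are proved only in the stated parameter ranges, and unknown random rewards are not treated.

## Appendix: Proofs of Main Theorems

### A.1 Proof of Theorem 2

Write $\mathcal R=\mathcal R(\mathcal G)$ and

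$$u^*=\min\{800\Lambda L\mathcal R,\ 20\sqrt{WN}\},\qquad \bar u=u_-+u^*+L\sqrt{W(G+N)/T}.$$

The lemmas assume $\max\{u_-,u^*\}\le u_+$. We use the following counts, which follow from the doubling schedules.

- There are at most $L$ levels, and at most $L$ slots per task. Each slot is at least a third as long as its predecessor, and the last has length one.
- The sum of $1/n_x$ over the steps of a task is at most $NL$.
- Each pool contributes at most $L$ to the lifetime sum of $\phi$. A task uses at most $NL$ pools.
- A slot has at most $3NL^2$ planner calls.

**Lemma 6.** *Let $h$ take values in $[0,2D]$, and write $\mathsf H=\mathsf H(p,q)$.*

*(a) For $0<\lambda\le1/(2D)$, we have $|qh-ph|\le\lambda V_p(h)+2\mathsf H^2/\lambda$. Also $V_q(h)\le2V_p(h)+8D^2\mathsf H^2$.*

*(b) For $p,q\in\mathcal P$,*

$$|qh-ph|\le4L\mathcal R\Big(\frac1K+\frac{\mathsf H^2}{N}\Big)+\frac{\mathcal R}{DK}V_p(h).$$

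*Proof.* (a) Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and pair this with $h-ph$. Cauchy–Schwarz gives $|qh-ph|\le2\mathsf H\sqrt{V_p(h)}+2D\mathsf H^2$, which implies the first claim. The second follows from $q\le2p+2(\sqrt q-\sqrt p)^2$.

(b) Let $g=(h-ph)/2$ and $A_y^\pm=\{\pm g>y\}$. Then

$$(q-p)g=\int_0^D\big[(q-p)(A_y^+)-(q-p)(A_y^-)\big]\,dy.$$

The range $y\le1/K$ contributes at most $2/K$ in absolute value. For larger $y$, Definition 1 with $d=y$ gives

$$|(q-p)(A)|\le\frac{\mathcal R}{y}\Big(\frac1K+\frac{\mathsf H^2}{N}\Big)+\frac{\mathcal R\,y\,p(A)}{DK}.$$

Integrate, using $\int_0^D y\,p(|g|>y)\,dy=V_p(h)/8$ and $1+\ln(DK)\le L$. ∎

**Lemma 7.** *Except with probability $8TN^2L^3e^{-5L}$, the following hold.*

*(E1) Whenever a pair reaches level $n$, $\mathsf H^2(\hat P_x,P_x)\le\Lambda/n$.*

*(E2) Whenever a pool's size reaches a power of two $m$, the empirical law of its records is within squared Hellinger distance $\Lambda/m$ of the average of their conditional laws.*

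*Under (E1), each level has at most $G$ pools. Moreover, the laws of the next-state rank for any two members of a level-$n$ pool are within squared Hellinger distance $100\Lambda/n$.*

*Proof.* Fix a pair or a pool, indexing pools by order of creation. Fix also a sample size and a symbol. Let $Z$ count that symbol, and let $\mu$ be the sum of its conditional probabilities.

An indicator $X$ with mean $q$ satisfies $\mathbb Ee^{\pm\lambda(X-q)}\le e^{\lambda^2q}$ for $0<\lambda\le1$. The resulting supermartingales give $|Z-\mu|\le\lambda\mu+5L/\lambda$, except with probability $2e^{-5L}$. Take a union bound over $\lambda=2^{-i}$ with $0\le i<L$, at most $2TNL$ pairs and pools, $L$ sizes and $2N$ symbols.

If $\mu\le5L$, choose $\lambda=1$. Otherwise choose $\lambda\in[\frac12\sqrt{5L/\mu},\sqrt{5L/\mu}]$. In either case,

$$(\sqrt Z-\sqrt\mu)^2\le\min\{|Z-\mu|,\ (Z-\mu)^2/\mu\}\le45L.$$

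Summing over at most $B+1$ symbols proves (E1) and (E2).

Sorting does not increase $\mathsf H$, by the rearrangement inequality. So two pairs whose templates share a covering ball have sorted estimates within $2\sqrt{\Lambda/n}+2K^{-1/2}\le4\sqrt{\Lambda/n}$. They cannot both open a level-$n$ pool. Finally, each member's rank law is within $\sqrt{\Lambda/n}$ of its sorted estimate, hence within $5\sqrt{\Lambda/n}$ of the anchor. ∎

**Lemma 8 (Model Error).** *Assume (E1) and (E2). Let $u_-\le u\le v\le u_+$, and define*

$$\eta(v)=\frac{3v}{DK}+\frac{400\Lambda N}{v}\mathbf 1\{v<u^*\}\le\frac1{16D}.$$

*At all times, for all $x$ and all $h$ with values in $[0,2D]$,*

$$|\tilde P_xh-P_xh|\le\frac{v}{Nn_x}+\frac{2W}{um_x}+\frac vK+\eta(v)V_{P_x}(h).$$

*Proof.* For an unvisited pair or an empty pool, the right side exceeds $2D$. Otherwise write $n=n_x$ and $m=m_x$.

Let $p\in\mathcal P$ be the rank law of $x$. Let $q_1,\dots,q_m\in\mathcal P$ be the rank laws behind the records, with average $\bar q$. Let $h'(i)$ be the value of $h$ at the state into which $x$ translates $\min\{i,B+1\}$. We bound three errors.

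*Translation.* States of rank above $B$ were unseen when the ranking was made. By (E1) their total mass is at most $\Lambda/n$. Hence

$$|ph'-P_xh|\le2D\Lambda/n,\qquad V_p(h')\le V_{P_x}(h)+4D^2\Lambda/n.$$

*Sampling.* By convexity, $\mathsf H^2(p,\bar q)\le100\Lambda/n$. Since $h'$ is constant above rank $B$, we may apply (E2) and both parts of Lemma 6(a), with $\lambda=u/(DK)$:

$$|\tilde P_xh-\bar qh'|\le\frac{2u}{DK}V_p(h')+\frac{D\Lambda}{n}+\frac{2W}{um}.$$

*Mixing.* Each $q_i$ has $\mathsf H^2(p,q_i)\le100\Lambda/n$. Lemma 6(a) with $\lambda=400\Lambda N/v$ gives

$$|q_ih'-ph'|\le\frac{v}{2Nn}+\frac{400\Lambda N}{v}V_p(h').$$

When $v\ge u^*$, we use instead

$$|q_ih'-ph'|\le\frac{v}{2Nn}+\frac vK+\frac{v}{DK}V_p(h').\tag{3}$$

This follows from the previous display if $v\ge20\sqrt{WN}$, and from Lemma 6(b) if $v\ge800\Lambda L\mathcal R$.

Average over $i$ and add the three errors. The multiples of $D\Lambda/n$ total at most $4D\Lambda/n\le v/(2Nn)$. ∎

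The next lemma removes variance terms through a small convex change of the bias.

**Lemma 9.** *Let $h$ take values in $[0,D']$, let $0<\theta\le1/(2D')$, and set $f=h+\theta h^2$. Suppose that $h(s)-Ph\le z+y+\frac\theta4V_P(h)$, with $|z|\le1$ and $y\ge0$. Then*

$$f(s)-Pf\le z+2\theta D'+2y-\tfrac\theta8V_P(f).$$

*Proof.* We have $f(s)-Pf=\gamma\,(h(s)-Ph)-\theta V_P(h)$, where

$$\gamma=1+\theta(h(s)+Ph)\in[1,1+2\theta D']\subseteq[1,2].$$

So $f(s)-Pf\le z+2\theta D'+2y-\frac\theta2V_P(h)$. Finally, $f$ is a 2-Lipschitz function of $h$, so $V_P(f)\le4V_P(h)$. ∎

**Lemma 10 (Approximate Optimism).** *Under (E1) and (E2), every planner call with budget $u$ returns*

$$\rho\ge\rho^*-\frac{50u}{K}-\frac{6400\Lambda DN}{u}\mathbf 1\{u<u^*\}.$$

*Proof.* Let $\eta=\eta(u)$ and $f=h^*+8\eta(h^*)^2$, which takes values in $[0,2D]$. At an optimal pair $x=(s,a)$, apply Lemma 9 with $z=r_x-\rho^*$ and $y=0$, followed by Lemma 8 with $v=u$:

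$$\rho^*-16\eta D+f(s)\le r_x+P_xf-\eta V_{P_x}(f)\le r_x+b_x+\tilde P_xf+u/K.$$

Thus $\rho^*-16\eta D-u/K$ is feasible. The planner's grid loses at most $1/K$ more. ∎

Let $x_k=(s_k,a_k)$ be the pair played at step $k$. Define the loss

$$\delta_k=\rho^*+h^*(s_k)-r_{x_k}-P_{x_k}h^*\in[0,2D].$$

Telescoping gives $\mathrm{Reg}\le\mathbb E\sum_k\delta_k+DT$.

In a slot with budget $u$, let $v=\max\{u,u^*\}$, and let $(\rho_k,h_k)$ be the plan in force at step $k$. Define

$$f_k=h_k+4\eta(v)h_k^2\in[0,3D],\qquad \psi_k=7D+h^*-f_k\in[4D,8D].$$

The product $\prod_k\psi_k(s_{k+1})/P_{x_k}\psi_k$ over the slot has mean one. Let $\mathcal E$ be the event that (E1) and (E2) hold and that this product is at most $e^{5L}$ in every slot. By Lemma 7 and Markov's inequality,

$$\Pr(\mathcal E^c)\le9TN^2L^3e^{-5L}\le\frac1{K^2T}.$$

**Lemma 11 (One Slot).** *On $\mathcal E$, every slot satisfies*

$$\sum_k\delta_k+\ell(\rho_{\min}-\rho^*)_+\le2\ell(\rho^*-\rho_{\min})_++100\Big(Lv+\frac{W\phi}{u}\Big).$$

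*If $u\ge u^*$, then $\underline\rho\le\rho^*\le\overline\rho$.*

*Proof.* Write $x=x_k$. By (2) and Lemma 8,

$$h_k(s_k)-P_xh_k\le r_x-\rho_k+y_k+\eta(v)V_{P_x}(h_k),\qquad y_k=\frac{2v}{Nn_x}+\frac{4W}{um_x}+\frac{2v}{K}.$$

Lemma 9, with $D'=2D$ and $\theta=4\eta(v)=12v/(DK)$, gives

$$f_k(s_k)-P_xf_k\le r_x-\rho_k+48v/K+2y_k.$$

Hence $P_x\psi_k\le\psi_k(s_k)+Y_k-X_k$, where

$$X_k=\delta_k+(\rho_k-\rho^*)_+,\qquad Y_k=(\rho^*-\rho_k)_++48v/K+2y_k.$$

Both are nonnegative, and $\psi_k\in[4D,8D]$. Therefore

$$P_x\psi_k\le\psi_k(s_k)\exp\Big(\frac{2Y_k-X_k}{8D}\Big).$$

Between planner calls, the ratios $\psi_k(s_{k+1})/\psi_k(s_k)$ telescope to at least $1/2$. The bound on the product in $\mathcal E$ now gives

$$\sum_kX_k\le2\sum_kY_k+8D(3NL^2+5L).$$

The last term is at most $Lv$. Also $\sum_k(48v/K+2y_k)\le52v+4Lv+8W\phi/u$. This proves the inequality.

For $u\ge u^*$, the inequality gives $\underline\rho\le\rho^*$, and Lemma 10 gives $\rho^*\le\overline\rho$. ∎

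*Proof of Theorem 2.* We show that $\mathrm{Reg}\le CL^3T\bar u$. If $2\bar u>u_+$, this follows from $\mathrm{Reg}\le TK$. So assume $2\bar u\le u_+$.

**Step 1: growth of $\Phi$.** Work on $\mathcal E$, and let $\Phi_t$ be the value of $\Phi$ before task $t$. By Lemma 11, an alarm requires a slot with budget below $u^*$. This forces $\hat u<u^*$, and hence $\Phi_t<T(u^*)^2/W$.

The last task with an alarm adds at most $NL$ through alarms. The pools add at most $GL^2$ in total. Thus

$$\Phi_{T+1}\le T(u^*)^2/W+(G+N)L^2.$$

In particular $\hat u\le\bar u$ throughout, and every budget is at least $\hat u$. A task adds at most $2NL^2\le2L^2\Phi_t$, so

$$\sum_{\text{slots}}\frac{WI}{\hat u}\le\sqrt{WT}\sum_t\frac{\Phi_{t+1}-\Phi_t}{\sqrt{\Phi_t}}\le3L\sqrt{WT\Phi_{T+1}}\le3LT\bar u.\tag{4}$$

**Step 2: reduction to underestimation.** For each slot put $\Delta=(\rho^*-\overline\rho)_+\le1$. On $\mathcal E$, Lemma 11 gives

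$$\sum_k\delta_k\le2\ell\Delta+200L(u+u^*)+100WI/\hat u.\tag{5}$$

The conditional mean of $u$ is at most $L\hat u$, and there are at most $LT$ slots. Together with (4), this shows that the last two terms of (5) contribute $O(L^3T\bar u)$ in expectation. The event $\mathcal E^c$ contributes at most $2D$. It remains to bound the terms $\ell\Delta$.

**Step 3: charging underestimation to the next slot.** Call a slot *costly* if

$$\ell\Delta\ge3600Lu^*,\qquad \hat u<u^*,\qquad \Delta\le6400\Lambda DN/\hat u.$$

On $\mathcal E$, the first condition implies the other two, by Lemma 10. So the slots that are not costly contribute $O(L^2Tu^*)$.

A costly slot has $\ell>1$. It therefore has a successor in the same task, of length $\ell'\ge\ell/3$. Let $u'$ be the smallest number $2^j\hat u$ that is at least $\min\{u^*,12800\Lambda DN/\Delta\}$. This minimum exceeds $\hat u$, so

$$u'\le2u^*\le u_+,\qquad u'\le25600\Lambda DN/\Delta.\tag{6}$$

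Let $F$ be the event that the successor draws budget $u'$. Given the past, $F$ has probability at least $\hat u/(2u')$. We mark the successor's quantities with primes, and claim that on $\mathcal E\cap F$,

$$\ell\Delta\le25600\,WI'/u'.\tag{7}$$

If the successor raises an alarm, then $I'\ge N$, and (7) follows from (6).

Otherwise $\underline\rho'\le\overline\rho=\rho^*-\Delta$. Lemma 10 gives $\rho'_{\min}\ge\rho^*-50u'/K-\Delta/2$. Combining these,

$$\ell'\Delta/2\le150Lu'+100W\phi'/u'.$$

Here $150Lu'\le300Lu^*\le\ell\Delta/12\le\ell'\Delta/4$. So $100W\phi'/u'\ge\ell'\Delta/4\ge\ell\Delta/12$, which proves (7).

Consequently,

$$\mathbb E\sum_{\text{costly}}\ell\Delta\le\mathbb E\sum_{\text{costly}}\ell\Delta\,\frac{2u'}{\hat u}\mathbf 1_F\le51200\cdot3LT\bar u+1.$$

The last step uses (7) and (4) on $\mathcal E$. Off $\mathcal E$, the middle sum is at most $K^2T$. This proves $\mathrm{Reg}\le CL^3T\bar u$.

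**Step 4: the stated bounds.** The first follows from $u_-+u^*\le CBL^2\mathcal R$. For the second, let $\mathcal G$ be the set of templates that occur, so that $G\le TN$. Use $u^*\le20\sqrt{WN}$, $\mathrm{Reg}\le TK$, and $\min\{K,u_-\}\le100\sqrt{WN}$. ∎

### A.2 Proof of Corollary 4

Use one slot per task and a fixed budget $u\ge\max\{u_-,u^*\}$. If $u>u_+$, the regret is trivially $O(Tu)$. Otherwise Lemmas 10 and 11 give $\mathrm{Reg}=O(LTu+WGL^2/u)$.

For (b), take $u=u_-+800\Lambda LR+\sqrt{WG/T}$.

For (a), discard the pools and set $m_x=\infty$. At level $n$, let $\tilde P_x$ be any member of $\mathcal P$ on the task's states within Hellinger distance $\sqrt{\Lambda/n}$ of $\hat P_x$. Under (E1) one exists, and $\mathsf H^2(\tilde P_x,P_x)\le4\Lambda/n$. The argument for (3) then gives the conclusion of Lemma 8 for $v\ge u^*$. Now $\phi=0$, so $u=u_-+u^*$ yields $\mathrm{Reg}=O(LTu)$. ∎

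### A.3 Proof of Theorem 3

**Lemma 12.** *Change the law of one pair from $p$ to $q$. Let $n$ count its visits up to a stopping time. The laws of the history up to that time differ in TV by at most $2(\mathsf H^2(p,q)\,\mathbb En)^{1/3}$, where the expectation is under $p$.*

*Proof.* For $a>0$, let $k=\lfloor a^2/\mathsf H^2\rfloor$. The first $k$ draws from $p$ and from $q$ can be coupled to agree except with probability $\sqrt k\,\mathsf H\le a$. When they agree, so do the histories, unless $n>k$. That event has probability at most $\mathsf H^2\mathbb En/a^2$. Take $a^3=\mathsf H^2\mathbb En$. ∎

The hard tasks below return to their start state every $D$ steps. We call each such cycle an episode. The bias is the optimal remaining reward of the episode minus $\rho^*$ times the remaining time. It lies in $[-\rho^*D,(1-\rho^*)D]$, so its span is at most $D$. Rewards are nondecreasing within an episode. Hence every episode, including an unfinished one, has nonnegative expected regret.

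*Proof of Theorem 3.* Two distinct point masses make the supremum in Definition 1 at least $DN/2$. It therefore suffices to match each term of that supremum, up to a constant, with one random task. Independent copies then give the factor $T$.

Fix $p,q,A$. Swapping $p$ and $q$ if necessary, which can only increase the term, assume that $\epsilon=q(A)-p(A)>0$. Put $w=p(A)$ and $\nu=\min\{K,N/\mathsf H^2\}\ge N/2$. For every $d$, the term is at most

$$\Gamma=\epsilon\min\{D\nu,\ \sqrt{DK\nu/w}\}.$$

Choose a small constant $c_0$, and then $C$ large. Set

$$M=\max\{1,\lfloor D\nu/(4K)\rfloor\},\qquad Q=\lfloor c_0\nu/M\rfloor,\qquad \sigma=1+4\sqrt{wM}.$$

The hypotheses give $M\le D/4$, $M\le Q\le K/D$, $MQ\ge c_0\nu/2$ and $(M-1)\mathsf H^2\le1/C$.

**The task.** A counter $(i,j)$ records $j$ successes in $i$ decisions, starting from $(0,0)$. It is a *decision state* if $i<M$ and $|j-wi|\le\sigma$.

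At each decision state, one *good* action has law $q$ and all others have law $p$. These laws lead to at most $2B$ outcome states. From there the counter is updated deterministically, with outcomes in $A$ counted as successes. These steps give no reward.

Once the counter leaves the decision states, a deterministic chain fills the remaining $D-2i\ge D/2$ steps. It pays, in equal parts, a total of

$$\frac D4\Big(1+\frac{j-wi}{2\sigma}\Big)\in[0,D/2].$$

By optional stopping, the expected reward of an episode is $D/4$ plus $D\epsilon/(8\sigma)$ times the expected number of good actions played.

Call the counter process driven only by $p$ the *reference walk*. Let $\pi_z$ be its probability of visiting decision state $z$, and put $\kappa_z=\pi_z+1/M$. There are at most $M^2$ decision states, so $\sum_z\kappa_z\le2M$. Give $z$ exactly $a_z=\lceil N\kappa_z/(4M)\rceil\ge C$ actions. Choose the good actions uniformly and independently.

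At most $3M$ chains are needed. The number of pairs is thus at most $N/2+M^2+2BM^2+3MD\le N$.

**The optimal policy.** The decision states of an episode are determined by its first $M-1$ outcomes, padded with draws from $p$ after stopping. Under any policy, the Hellinger affinity of their law with $p^{\otimes(M-1)}$ is at least $(1-\mathsf H^2/2)^{M-1}$, by backward induction. So successive episodes can be coupled to independent reference walks, each coupling failing with probability at most $C^{-1/2}$.

By Kolmogorov's inequality, the reference walk makes all $M$ decisions with probability at least $1-wM/\sigma^2\ge15/16$. Always playing the good action therefore yields at least $3M/4$ good actions per episode in expectation.

**The learner.** Consider the first $Q$ episodes, and let $k_z=\lceil8Q\kappa_z\rceil\le9Q\kappa_z$. Note that $k_z\mathsf H^2/a_z\le36c_0$.

Fix the good actions outside $z$, and compare with the task that has no good action at $z$. By Lemma 12 and Jensen's inequality, the expected number of good actions among the first $k_z$ visits to $z$ is at most

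$$k_z\Big(\frac1{a_z}+2\Big(\frac{k_z\mathsf H^2}{a_z}\Big)^{1/3}\Big)\le k_z\Big(\frac1C+2(36c_0)^{1/3}\Big).$$

Since $\sum_zk_z\le18MQ$, these bounds sum to at most $MQ/8$.

It remains to count later visits. In $Q$ reference walks, the number $n_z$ of visits to $z$ is binomial. Using $Q\pi_z+1\le Q\kappa_z$,

$$\mathbb E(n_z-k_z)_+\le\frac{\mathbb En_z^2}{4k_z}\le\frac{Q\pi_z(Q\pi_z+1)}{32Q\kappa_z}\le\frac{Q\pi_z}{32}.$$

These sum to at most $MQ/32$. Failed couplings add at most $MQ\,C^{-1/2}$. So the learner plays at most $MQ/4$ good actions in expectation, and its regret is at least

$$\frac{D\epsilon}{8\sigma}\cdot\frac{MQ}{2}\ge\frac{c_0D\epsilon\nu}{32\sigma}.$$

Finally, $\sigma\le5\max\{1,\sqrt{wD\nu/K}\}$, so this is at least $c_0\Gamma/160$. ∎

### A.4 Proof of Theorem 5

We use tasks with one decision state. Every action leads to a chain of $D-1$ steps with constant reward, which then returns to that state. A *safe* action of value $y$ leads deterministically to a chain with reward $y$. A *risky* action of value $y$ leads to the shared reward-1 chain with probability $y$, and to the shared reward-0 chain otherwise.

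**(a)** Let $\sqrt{D/K}\le\epsilon\le1/8$. In the base sequence, every task has a safe action of value $\frac12+\epsilon$ and $\lfloor N/2\rfloor$ risky actions of value $\frac12$. A perturbed sequence raises one risky action in one task to $\frac12+2\epsilon$. We claim that, for a small constant $c_1$,

$$\mathrm{Reg}(\text{base})\ge\frac{c_1DNT}{\epsilon},\quad\text{or some perturbed task has regret at least }\frac{K\epsilon}{16}.\tag{8}$$

Suppose the first alternative fails. Each risky play in a complete episode costs $(D-1)\epsilon$. So some risky action of some task is played at most $6c_1/\epsilon^2$ times in expectation during complete episodes. By Markov's inequality, it is played in more than half of that task's complete episodes with probability at most $24c_1\le1/4$.

Perturb this action. Since $\mathsf H^2\le16\epsilon^2$, Lemma 12 shows that this probability rises by at most $2(96c_1)^{1/3}\le1/4$. Every other action now loses at least $(D-1)\epsilon$ per episode. The regret of the task is thus at least $\frac12\cdot\frac{K}{4D}\cdot(D-1)\epsilon$, which proves (8).

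By (1), the base library has $\mathcal R\le3DN$. The perturbed library has three templates and $\mathcal R\le DN/\epsilon$. Take $\epsilon=\sqrt{32\alpha DNT/K}$. The two alternatives in (8) give, respectively,

$$\beta\ge\frac{c_1DNT}{\epsilon}-3\alpha DNT\qquad\text{and}\qquad\beta\ge\frac{K\epsilon}{16}-\frac{\alpha DNT}{\epsilon}=\frac{K\epsilon}{32}.$$

When $K\ge C\alpha^3DNT$, each is at least $c\sqrt{DNTK/\alpha}$.

**(b)** Form $G-1$ blocks of $\lfloor T/(G-1)\rfloor$ tasks. They cover at least $T/2$ tasks. Let each remaining task consist of one state with one action.

In block $j$ there is a safe action of value $y_j=\frac12+\frac{j}{4G}$ and one risky action of value $y_j\pm\epsilon$. The sign is uniform, common to the block, and independent across blocks. Take $\epsilon=c_2\sqrt{DG/(TK)}\le1/(16G)$ for a small constant $c_2$.

Each resulting library has $G$ templates, and distinct members of $\mathcal P$ are at least $1/(8G)$ apart in TV. By (1), $\mathcal R\le9DNG$.

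A block provides at most $3TK/(DG)$ risky draws, and its two possible laws have $\mathsf H^2\le24\epsilon^2$. So the histories under the two signs differ in TV by at most $\sqrt{72}\,c_2\le1/2$. In every complete episode of a block, the learner therefore picks the worse action with probability at least $1/4$. For some choice of signs,

$$\mathrm{Reg}\ge\frac T2\cdot\frac K{2D}\cdot\frac{(D-1)\epsilon}{4}\ge\frac{c_2}{32}\sqrt{DGTK}.$$

When $K\ge C\alpha^2DN^2GT$, the term $\alpha T\mathcal R\le9\alpha TDNG$ is at most half of this. Hence $\beta\ge c\sqrt{DGTK}$. ∎
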